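# Worst-Case Capacity of Merged Data Centers in the FCFS Multiserver-Job Queuing Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** One large data center is commonly expected to carry at least as much traffic as several small ones with the same total hardware. We examine this expectation in the Multiserver-Job Queuing Model (MJQM) with First-Come First-Served (FCFS) scheduling. Consider a stationary ergodic sequence of jobs with finite mean service time, each needing at most $s$ servers, and let $\lambda_c(r)$ be its stability threshold on $r$ servers. We ask how small $\lambda_c(ks)/\lambda_c(s)$ can be.

We prove that doubling the servers always multiplies the threshold by at least $1+1/\log_\varphi(s+1)$, where $\varphi$ is the golden ratio. This is nearly exact: some periodic job sequences give a factor below $1+1/(\log_\varphi(s+1)-4/3)$. For every $k\ge2$, the worst-case factor tends to $k-1$ as $s\to\infty$, so merging $k$ data centers can cost almost the whole capacity of one of them. Finally, for all $k\ge 2$ and $s\ge k+2$, we give an i.i.d. workload with two job classes for which merging strictly reduces the total capacity.

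## 1 Introduction

Cloud operators must decide whether to run their servers as one pool or as several. Experience favors large pools, in which servers left over by different jobs can be combined [16]. In the classical multiserver queue, pooling is harmless for capacity, because the stability threshold is proportional to the number of servers [4].

Data center jobs, however, hold many servers at once. Under FCFS, a job that does not fit stops all the jobs behind it, and this Head-of-Line (HOL) blocking leaves servers idle. Baccelli, Olliaro, Ajmone Marsan and Marin [1] recently characterized the stability threshold of this model for all stationary ergodic inputs, as the inverse of the growth rate of a pile. Their characterization makes it possible to compare systems of different sizes on the same workload:

*If $k$ identical FCFS data centers with $s$ servers each are merged, how much of their capacity is certain to survive?*

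Counting busy servers shows that the merged system has at least $k-1+1/s$ times the capacity of one data center. For $k=2$, this leaves open almost the whole range between no gain and a full doubling.

**Our contribution.** Let $\kappa_k(s)$ be the infimum of $\lambda_c(ks)/\lambda_c(s)$ over stationary ergodic job sequences with sizes at most $s$ and finite mean service time. Let $\varphi=(1+\sqrt5)/2$. We prove the following.

- For every $s\geq1$,
$$1+\frac1{\log_\varphi(s+1)}\;\le\;\kappa_2(s)\;<\;1+\frac1{\log_\varphi(s+1)-4/3}.$$
The lower bound is our main result. It comes from an inequality that holds for every finite list of jobs.
- For fixed $k\ge3$, the excess $\kappa_k(s)-(k-1)$ is polynomially small in $s$. It equals $1/s$ when $s$ is a power of two with $s\le2^{k-1}$.
- Capacity can be lost without any correlation between jobs. For $k\geq 2$ and $s\ge k+2$, an i.i.d. sequence with two classes has $\lambda_c(ks)<k\lambda_c(s)$. For $s=k+2$ and large $k$, the loss can reach $1/40$ of the capacity of one data center.

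The sequences behind the first two upper bounds are periodic and adversarial. The losses we prove for i.i.d. jobs are much smaller, and we do not determine the worst case in that class.

Section 2 discusses earlier work, Section 3 recalls the pile, and Section 4 defines the merging problem. Section 5 proves the lower bound, and Section 6 constructs the bad sequences. Section 7 treats independent jobs. Sections 8 and 9 give numerical values and an extension, and Section 10 concludes.

## 2 Prior Work

The analysis of the FCFS MJQM goes back at least to Brill and Green [5]. Its stability threshold is explicit for exponential service times with a common rate [6], and for two exponential classes [7, 8]. The saturated system also governs the mean response time with phase-type service times [9]. The general characterization in [1] rests on the saturation rule of Baccelli and Foss [2].

To our knowledge, the only general comparison of thresholds available so far comes from a standard observation: fewer servers are idle than the blocked job requests (see, e.g., [10]). We record it as Lemma 2. For two data centers it guarantees a relative gain of $1/s$, whereas the true worst case is asymptotic to $1/\log_\varphi s$.

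Pooling is known to be harmful in other settings. It can increase delays when the merged streams have different service time distributions [11]. Partial pooling can destabilize a network [12], and pooling can hurt when customers decide strategically whether to join [13]. In our examples there is one station, the merged streams have the same law, and no customer balks.

The effect also differs from Graham's anomalies [14], since under FCFS extra servers never delay a job. Theorem 1 compares extra servers with extra speed, in the spirit of resource augmentation [15].

## 3 Background

### 3.1 The Pile and the Stability Threshold

Job $n\geq 1$ has a size $\alpha_n\in\{1,\dots,s\}$ and a service time $\sigma_n>0$. A *job sequence* is a stationary ergodic sequence $\{(\alpha_n,\sigma_n)\}$ with $\mathbb E\sigma_1<\infty$. For a set $A$ of jobs, write $\alpha(A)=\sum_{i\in A}\alpha_i$.

On $r\ge s$ servers, the pile is the sequence of increasingly ordered vectors $H_n\in\mathbb R^r$ defined as follows. We start from $H_1=0$. To obtain $H_{n+1}$, we replace each of the first $\alpha_n$ coordinates of $H_n$ by $H_n^{\alpha_n}+\sigma_n$ and sort the result.

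By [1, Section 5] and [2], $|H_n|_\infty/n$ converges a.s. to a constant $\gamma(r)$. With jointly stationary ergodic arrivals of rate $\lambda$, the queue is stable if $\lambda<\lambda_c(r):=1/\gamma(r)$, and unstable if $\lambda>\lambda_c(r)$. We call $\lambda_c(r)$ the *capacity*.

### 3.2 Start Times

Let $B_n(r)=H_n^{\alpha_n}$ and $C_n(r)=B_n(r)+\sigma_n$. These are the start and completion times of job $n$ when all jobs are present at time $0$.

A *schedule* on $r$ servers is a sequence $0\le b_1\le b_2\le\cdots$ such that $\alpha(\{i\le n:b_i+\sigma_i>b_n\})\le r$ for all $n$. The next lemma is the familiar fact that FCFS is the earliest schedule.

**Lemma 1.** *We have $B_1(r)=0$ and*
$$B_n(r)=\min\big\{t\ge B_{n-1}(r):\ \alpha_n+\alpha(\{i<n:C_i(r)>t\})\le r\big\}.\tag{1}$$
*Every schedule on $r$ servers satisfies $b_n\ge B_n(r)$. In particular, $B_n(r)$ is non-increasing in $r$.*

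*Proof.* By induction, all coordinates of $H_n$ are at least $B_{n-1}(r)$, and for $t\ge B_{n-1}(r)$ exactly $\alpha(\{i<n:C_i(r)>t\})$ of them exceed $t$. This gives (1). If $b_i\ge B_i(r)$ for all $i<n$, then $t=b_n$ belongs to the set in (1). ∎

We have $B_n(r)\le|H_{n+1}|_\infty\le B_n(r)+\max_{i\le n}\sigma_i$, and the maximum is a.s. $o(n)$. Hence $B_n(r)/n\to\gamma(r)$ a.s.

## 4 The Merging Problem

We compare $s$ servers with $ks$ servers on the same job sequence, and define
$$\kappa_k(s)=\inf\frac{\lambda_c(ks)}{\lambda_c(s)},$$
where the infimum is over job sequences with sizes at most $s$.

**Remark 1 (Why does this ratio describe merging?).** Suppose that $k$ data centers receive independent Poisson streams of submissions at the same rate. Submissions are i.i.d. lists of jobs of a fixed length, and the jobs of a list join the queue together and in order. The merged data center then sees the same job sequence in law, at $k$ times the rate. If the job rate per data center satisfies
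$$\lambda_c(ks)/k<\lambda<\lambda_c(s),$$
then each separate data center is stable and the merged one is unstable. All our examples have this form: Section 6 uses one deterministic list, and Section 7 uses lists of length one.

**Lemma 2.** *For $r\ge s$, we have $r-s+1\le\lambda_c(r)\,\mathbb E[\alpha_1\sigma_1]\le r$. Hence $\kappa_k(s)\ge k-1+1/s$.*

*Proof.* By (1), at least $r-s+1$ servers are busy at every time before $B_n(r)$. Therefore
$$(r-s+1)B_n(r)\le\sum_{i\le n}\alpha_i\sigma_i\le r|H_{n+1}|_\infty.$$
Divide by $n$ and let $n\to\infty$. ∎

## 5 Stability Analysis of Two Merged Data Centers

Fix any list of $N$ jobs with sizes at most $s$. Write $B_n,C_n$ for the start and completion times on $s$ servers (the small system), and $B'_n,C'_n$ for those on $2s$ servers (the large system).

We will show that the large system is held back by jobs that the small system has already finished at the same point of the list. Such jobs exist only because the large system gained time earlier. A logarithmic weight then limits how much blocking each unit of gained time can cause.

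### 5.1 Leads and Ladder Indices

The *lead* of job $n$ is
$$\ell_n=B_n-B'_n=C_n-C'_n.$$
By Lemma 1, $\ell_n\ge0$ and $\ell_1=0$. The lead need not be monotone, so we also use the non-decreasing sequence
$$h_n=\min_{n\le j\le N}\ell_j.$$

Call $n$ a *ladder index* if $h_n=\ell_n$. Both $1$ and $N$ are ladder indices. The minimum defining $h_i$ is attained at a ladder index. Hence, if $m<n$ are consecutive ladder indices,
$$\ell_i>h_i=\ell_n\qquad\text{for all } m<i<n.\tag{2}$$

**Lemma 3.** *Let $m<n$ be consecutive ladder indices with $B'_m<B'_n$. Define*
$$O=\{i\le m:\ C_i\le B_m,\ C'_i\ge B'_n\},\qquad P=\{i\le m:\ C_i>B_n\}.$$
*Then $\alpha(O)\ge\alpha(P)+1$.*

*Proof.* First, $B'_n>B'_{n-1}$. If $m=n-1$, this is the hypothesis. Otherwise, (2) gives $B'_n-B'_{n-1}>B_n-B_{n-1}\ge0$.

So job $n$ does not fit in the large system just before $B'_n$, and it does fit in the small system at $B_n$. By (1),
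$$\alpha(\{i<n:C'_i\ge B'_n\})\ge2s+1-\alpha_n,\qquad\alpha(\{i<n:C_i>B_n\})\le s-\alpha_n.$$
The set $I=\{i<n:C'_i\ge B'_n,\ C_i\le B_n\}$ therefore has $\alpha(I)\ge s+1$. Every $i\in I$ has $\ell_i\le\ell_n$, so $i\le m$ by (2).

The sets $I\setminus O$ and $P$ are disjoint, and both are contained in $\{i\le m:C_i>B_m\}$. The latter set has total size at most $s$. Thus
$$\alpha(O)\ge\alpha(I)-\alpha(I\setminus O)\ge s+1-(s-\alpha(P)).\qquad∎$$

### 5.2 Logarithmic Weights

For a level $x\in[0,\ell_N)$, let $\nu(x)=\max\{i:h_i\le x\}$. Thus $i\le\nu(x)$ if and only if $h_i\le x$. Since $\nu(x)<N$ and $h_{\nu(x)+1}>x$, we have
$$\ell_{\nu(x)}=h_{\nu(x)}\le x.\tag{3}$$

Order the jobs by their completion times $C_i$, breaking ties by index, and write $j\succ i$ if $j$ comes after $i$. If $i\le\nu(x)$ and $C_i>B_{\nu(x)}$, define
$$w_i(x)=\ln\left(1+\frac{\alpha_i}{1+\alpha(\{j\le\nu(x):j\succ i\})}\right).\tag{4}$$
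In all other cases, including $x\notin[0,\ell_N)$, set $w_i(x)=0$.

Let $Q_x(t)=1+\alpha(\{i\le\nu(x):C_i>t\})$. For $t\ge B_{\nu(x)}$, the weights telescope:
$$\sum_{i:\,C_i>t}w_i(x)=\ln Q_x(t)\le\ln(s+1).\tag{5}$$
The inequality holds because the jobs counted are all in service in the small system at time $B_{\nu(x)}$. Taking $t=B_{\nu(x)}$ and integrating gives
$$\Omega:=\sum_i\int w_i(x)\,dx\le\ell_N\ln(s+1).\tag{6}$$

We distribute this total weight in two ways, one for the time axis of each system. For consecutive ladder indices $m<n$, set
$$A_{m,n}=\sum_i\int w_i(x)\,\mathbf 1\{B_m<C_i\le B_n\}\,dx,$$
$$A'_{m,n}=\sum_i\int w_i(x)\,\mathbf 1\{B'_m<C_i-x\le B'_n\}\,dx.$$
Different pairs use disjoint intervals, so
$$\sum A_{m,n}\le\Omega,\qquad\sum A'_{m,n}\le\Omega.\tag{7}$$

**Lemma 4.** *For consecutive ladder indices $m<n$,*
$$A'_{m,n}+\varphi^{-2}A_{m,n}\ge(1+\varphi^{-2})\,(B'_n-B'_m)\ln\varphi.$$

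*Proof.* We may assume $B'_m<B'_n$. Let $O$ and $P$ be as in Lemma 3. Fix $u\in(B'_m,B'_n)$, and define
$$y=B_m-u,\qquad x_i=C_i-u,\qquad D=\{i:\ h_i\le x_i\le y\}.$$
If $i\in O$, then $x_i\le y$ and $x_i\ge C_i-C'_i=\ell_i\ge h_i$. Hence $D\supseteq O$. Since $O$ is not empty, $y\ge0$. Also $y<\ell_m=h_m\le\ell_N$, so $\nu(y)$ is defined and $\nu(y)<m$. Put
$$z(u)=\frac{Q_y(B_m)}{1+\alpha(P)}.$$

*The first charge.* Since $\nu(y)<m$, we have $B_{\nu(y)}\le B_m$ and $Q_y(B_n)\le1+\alpha(P)$. By (5),
$$\sum_{i:\,B_m<C_i\le B_n}w_i(y)=\ln\frac{Q_y(B_m)}{Q_y(B_n)}\ge\ln z(u).$$
Integrating over $y=B_m-u$ gives
$$A_{m,n}\ge\int_{B'_m}^{B'_n}\ln z(u)\,du.\tag{8}$$

*The second charge.* Let $i\in D$. Then $i\le\nu(x_i)\le\nu(y)<m$, and by (3),
$$B_{\nu(x_i)}=B'_{\nu(x_i)}+\ell_{\nu(x_i)}\le B'_m+x_i<C_i.$$
So $w_i(x_i)$ is given by (4).

Consider a job $j\le\nu(x_i)$ with $j\succ i$. If $C_j>B_m$, it is counted in $Q_y(B_m)$. Otherwise $h_j\le x_i\le x_j\le y$, so $j\in D$. The denominator in (4) is therefore at most
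$$Q_y(B_m)+\alpha(\{j\in D:j\succ i\}).$$
Telescoping over $D$ and applying Lemma 3, we get
$$\sum_{i\in D}w_i(C_i-u)\ge\ln\left(1+\frac{\alpha(D)}{Q_y(B_m)}\right)\ge\ln\left(1+\frac1{z(u)}\right).$$
Substituting $x=C_i-u$ in each term of $A'_{m,n}$ gives
$$A'_{m,n}\ge\int_{B'_m}^{B'_n}\ln\left(1+\frac1{z(u)}\right)du.\tag{9}$$

*Combining the charges.* The function $v\mapsto\ln(1+e^{-v})$ is convex. At $v=\ln\varphi$, its value is $\ln\varphi$ and its slope is $-\varphi^{-2}$. Hence, for all $z>0$,
$$\ln(1+1/z)+\varphi^{-2}\ln z\ge(1+\varphi^{-2})\ln\varphi.$$
Together with (8) and (9), this proves the lemma. ∎

### 5.3 The Guaranteed Gain

**Theorem 1.** *Every list of $N$ jobs with sizes at most $s$ satisfies*
$$B_N(s)\ge\left(1+\frac1{\log_\varphi(s+1)}\right)B_N(2s).$$
*Consequently, every job sequence with sizes at most $s$ satisfies*
$$\lambda_c(2s)\ge\left(1+\frac1{\log_\varphi(s+1)}\right)\lambda_c(s).$$

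*Proof.* Sum Lemma 4 over all pairs of consecutive ladder indices. By (7) and (6),
$$B'_N\ln\varphi\le\Omega\le(B_N-B'_N)\ln(s+1).$$
This is the first statement. For the second, divide by $N$ and let $N\to\infty$. ∎

## 6 Worst-Case Job Sequences

We now build a list that packs tightly on $s$ servers, while on $ks$ servers the HOL job keeps missing by a single server. For $d\ge1$, define
$$G^{(d)}_j=0\quad(j\le0),\qquad G^{(d)}_j=1+G^{(d)}_{j-1}+\dots+G^{(d)}_{j-d}\quad(j\ge1).$$
These sequences are strictly increasing for $j\ge0$. In particular, $G^{(1)}_j=j$ and $G^{(2)}_j=F_{j+2}-1$, where $F_1=F_2=1,\ F_3=2,\dots$ are the Fibonacci numbers.

**Theorem 2.** *Let $k\ge2$, $J\ge1$ and $s\ge G^{(k)}_J$. For every $\varepsilon>0$, there is a periodic job sequence with sizes at most $s$ such that*
$$\frac{\lambda_c(ks)}{\lambda_c(s)}\le k-1+\frac{1+\varepsilon}{G^{(k-1)}_J}.$$

*Proof.* Put $t_j=G^{(k-1)}_j$ and $R_j=G^{(k)}_{J+1-j}$. Then $R_1\le s$, $R_j=0$ for $j>J$, and
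$$R_j=1+R_{j+1}+\dots+R_{j+k}\qquad(1\le j\le J).\tag{10}$$
The list contains, in this order:

- *narrow* jobs $j=1,\dots,J$, of size $R_j-R_{j+1}$ and service time $t_j$;
- *wide* jobs $j=1,\dots,J+k-2$, of size $s-R_{j+1}$ and service time $d_j=t_{\min(j,J)}-t_{j-k+1}$;
- a last wide job, numbered $J+k-1$, of size $s$ and service time $\varepsilon$.

All sizes and service times are positive. We repeat the list periodically, with a uniformly random phase. The phase does not affect the growth rates.

*On $s$ servers.* Start all narrow jobs at time $0$, and run the wide jobs one after another from time $t_1=1$. For $j\le J$, the recurrence for $t_j$ gives $d_j=t_{j+1}-t_j$, so wide job $j$ starts at $t_j$. The narrow jobs then occupy $R_{j+1}$ servers, so it fits. No narrow job remains after $t_J$. The list therefore finishes at time
$$1+\sum_{j=1}^{J+k-2}d_j+\varepsilon=(k-1)t_J+1+\varepsilon.$$
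By Lemma 1, FCFS needs at most this much time per period on average.

*On $ks$ servers.* Consider one copy of the list in an empty system. The narrow jobs start at $0$. We claim that wide job $j$ starts at $t_{j-k+1}$. This holds for $j\le k-1$, since $R_1+(k-1)s\le ks$.

Now let $j=i+k-1$ with $1\le i\le J$, and assume the claim for the earlier jobs. The preceding job starts at $t_{i-1}$. Throughout $[t_{i-1},t_i)$, narrow jobs $i,\dots,J$ and wide jobs $i,\dots,i+k-2$ are in service. By (10), these jobs and job $j$ together need
$$R_i+\sum_{l=i}^{i+k-1}(s-R_{l+1})=ks+1$$
servers, so job $j$ waits. At time $t_i$, at most $k-2$ earlier wide jobs remain, and job $j$ fits. This proves the claim, and the last job starts at $t_J$.

In the periodic sequence, the start times of any one copy, measured from the first of them, form a schedule of the list. By Lemma 1, they span at least $t_J$. So each period takes at least $t_J$ on $ks$ servers, and the theorem follows. ∎

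For $d\ge2$, let $\varphi_d>1$ solve $x^d=x^{d-1}+\dots+x+1$, so that $\varphi_2=\varphi$.

**Corollary 1.**

1. *For every $s\ge1$,*
$$\log_\varphi(s+1)-\frac43<\frac1{\kappa_2(s)-1}\le\log_\varphi(s+1).$$
2. *For each $k\ge3$, there is a constant $c_k$ such that, for all $s\geq 1$,*
$$\frac1s\le\kappa_k(s)-(k-1)\le c_k\,s^{-\theta_k},\qquad\theta_k=\frac{\ln\varphi_{k-1}}{\ln\varphi_k}.$$
3. *If $k\ge2$ and $s\le2^{k-1}$ is a power of two, then $\kappa_k(s)=k-1+1/s$.*

*Proof.* The lower bounds on $\kappa_k(s)$ are Theorem 1 and Lemma 2. For the upper bounds, apply Theorem 2 with the largest admissible $J$ and let $\varepsilon\to0$.

For part 1, Binet's formula gives $s+1\le F_{J+3}-1<\varphi^{J+3}/\sqrt5$, and $\log_\varphi\sqrt5>5/3$.

For part 2, let $d\ge2$. The sequence $G^{(d)}_j+1/(d-1)$ is positive and satisfies the same homogeneous recurrence as $\varphi_d^j$. Hence $G^{(d)}_j=\Theta(\varphi_d^j)$, and $G^{(k-1)}_J=\Theta(s^{\theta_k})$.

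For part 3, note that $G^{(k)}_J=G^{(k-1)}_J=2^{J-1}$ for $1\le J\le k$. ∎

## 7 Independent Jobs

A different mechanism causes a loss with i.i.d. jobs. Suppose that big jobs leave one spare server in each data center. In a separate data center, the small jobs behind a big job can use that server for the whole service time of the big job, without delaying the next one. In the merged data center, they have $k$ spare servers, but only until any one of the $k$ big jobs finishes. This interval is sometimes very short, and the small jobs then delay the next big job.

### 7.1 A Workload with Two Classes

Let $k\ge2$ and $s\ge k+2$. Choose $M\in(0,1)$, $v\in(0,kM]$ and $\eta>0$. Jobs are i.i.d. and belong to two classes:

- With probability $e^{-\eta/v}$, a job is *small*, with size $1$ and service time $\eta$.
- Otherwise it is *big*, with size $s-1$. Its service time is $1-M$ plus an exponential variable of mean $M$.

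Let $X_n$ be the service time of the $n$-th big job, so that $\mathbb EX_n=1$. Let $V_n$ be the total service time of the small jobs between big jobs $n$ and $n+1$. These variables are all independent. Each $V_n$ is distributed as an exponential variable of mean $v$, rounded down to a multiple of $\eta$. Thus, for $a\ge0$,
$$v\,e^{-(a+\eta)/v}\le\mathbb E(V_n-a)^+\le v\,e^{-a/v}.\tag{11}$$

Write the long-run time per big job in the pile as $1+\delta_1$ on $s$ servers, and as $(1+\delta_k)/k$ on $ks$ servers. Then
$$\frac{\lambda_c(ks)}{\lambda_c(s)}=k\,\frac{1+\delta_1}{1+\delta_k}.\tag{12}$$

**Lemma 5.** *Let $\beta=kM/v\ge1$ and $\psi(y)=\dfrac{1-y}{1+(\beta-1)y}$. Then*
$$\delta_1\le\frac{v^2e^{-(1-M)/v}}{s(v+M)}+2\eta,\tag{13}$$
$$\delta_k\ge\frac{v\,e^{-(ks+1)\eta/v}}{k+s-1}\;\psi\!\left(\frac{1+\delta_k}{kM}\right).\tag{14}$$

*Proof.* On $s$ servers, use the following schedule. While big job $n$ runs, serve the small jobs behind it one by one on the spare server, as long as they finish no later than it does. Then serve the remaining ones $s$ at a time, and start the next big job. This takes at most $X_n+(V_n-X_n)^+/s+2\eta$. Lemma 1, the law of large numbers and (11) give (13).

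Now consider FCFS on $ks$ servers. Let $K(t)$ be the number of big jobs in service. Since $(k+1)(s-1)>ks$, we have $K(t)\le k$. Let $b_n$ be the start time of the $n$-th big job, and let $e_1<e_2<\cdots$ be the completion times of big jobs in chronological order.

The convergence $b_n/n\to(1+\delta_k)/k$ also holds in $L^1$. Indeed, $b_n$ is at most the total service time of the earlier jobs, so $b_n/n$ is uniformly integrable.

*Step 1: vacant places for big jobs.* Define $U_n=\int_{b_n}^{b_{n+1}}(k-K(t))\,dt$. We have
$$\sum_{n<N}U_n\le kb_N-\sum_{n<N}X_n+k\max_{n<N}X_n,$$
and therefore
$$\limsup_{N\to\infty}\frac1N\sum_{n<N}\mathbb EU_n\le\delta_k.\tag{15}$$

Let $\Delta_n\ge0$ be the time from $b_n$ until fewer than $k$ of the first $n$ big jobs are in service. It is determined by the jobs up to big job $n$, so it is independent of $V_n$. Also $b_{n+1}-b_n\le\Delta_n+U_n$.

The small jobs behind big job $n$ all start in $[b_n,b_{n+1}]$, and at most $ks\eta$ of their work remains at $b_{n+1}$. At time $t$ they can use at most $k+(s-1)(k-K(t))$ servers. Hence
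$$V_n\le k(b_{n+1}-b_n)+(s-1)U_n+ks\eta\le k\Delta_n+(k+s-1)U_n+ks\eta.$$

If $n>k$ and $\Delta_n>0$, then $e_{n-k}\le b_n$ and $b_n+\Delta_n=e_{n-k+1}$. So $\Delta_n\le e_{n-k+1}-e_{n-k}$ for all $n>k$. We apply (11) conditionally on $\Delta_n$, and then this inequality, to get
$$\mathbb EU_n\ge\frac{v\,e^{-(ks+1)\eta/v}}{k+s-1}\;\mathbb E\exp\big(-k(e_{n-k+1}-e_{n-k})/v\big).\tag{16}$$

*Step 2: gaps between completions.* Let $Y(t)$ be the number of big jobs that are in the exponential part of their service just before $t$. Put $Y_j=Y(e_j)\ge1$.

By lack of memory, the points $e_j$ have stochastic intensity $Y(t)/M$ with respect to the history of the system. The expected sum of a non-negative predictable process over the points equals its expected integral against the intensity [3, Chapter 1]. Thus
$$\mathbb E\sum_{j\le N}\frac1{Y_j}=\frac1M\,\mathbb E\int_0^{e_N}\mathbf 1\{Y(t)>0\}\,dt\le\frac{\mathbb E\,b_{N+k}}M,\tag{17}$$
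where we used $e_N\le b_{N+k}$.

Given the history up to $e_j$, the gap $e_{j+1}-e_j$ is at most the minimum of $Y_j-1$ independent exponential variables of mean $M$ (an empty minimum being infinite). So
$$\mathbb E\exp\big(-k(e_{j+1}-e_j)/v\big)\ge\mathbb E\,\frac{Y_j-1}{Y_j-1+\beta}=\mathbb E\,\psi(1/Y_j).$$
The function $\psi$ is convex and decreasing on $[0,\infty)$. By Jensen's inequality and (17),
$$\liminf_{N\to\infty}\frac1N\sum_{j\le N}\mathbb E\,\psi(1/Y_j)\ge\psi\!\left(\frac{1+\delta_k}{kM}\right).$$
Combining this with (15) and (16) gives (14). ∎

### 7.2 The Loss of Capacity

**Theorem 3.** *For every $k\ge2$ and $s\ge k+2$, there is an i.i.d. job sequence with two classes, of sizes $1$ and $s-1$, such that*
$$\lambda_c(ks)\le k\left(1-\frac1{4000\,s}\right)\lambda_c(s).$$
*For $s=k+2$ and all sufficiently large $k$, there is such a sequence with*
$$\lambda_c(ks)\le\left(k-\frac1{40}\right)\lambda_c(s).$$

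*Proof.* Take $M=3/4$ and $v=1/16$, so that $\beta=12k$. For small enough $\eta$, (13) gives
$$\delta_1\le\frac{e^{-4}}{208\,s}+2\eta\le\frac1{10000\,s}.$$
If $\delta_k\le1/8$, the argument of $\psi$ in (14) is at most $3/(2k)$, and $\psi(3/(2k))\ge1/76$. Since $k+s-1\le2s$, we get for small enough $\eta$
$$\delta_k\ge\frac{e^{-16(ks+1)\eta}}{2432\,s}\ge\frac1{2500\,s}.$$
The bound $\delta_k\geq 1/(2500s)$ also holds if $\delta_k>1/8$. The first statement now follows from (12).

For the second, take $M=k^{-1/2}$, $v=1/3$ and $\eta=k^{-3}$, and let $k\to\infty$. By (13), $k\delta_1\le e^{-3}/3+o(1)$. If $\delta_k\le1/k$, the value of $\psi$ in (14) is at least $1/4-o(1)$, so $k\delta_k\ge1/24-o(1)$. This also holds if $\delta_k>1/k$. By (12),
$$\frac{\lambda_c(ks)}{\lambda_c(s)}\le k-\left(\frac1{24}-\frac{e^{-3}}3\right)+o(1).$$
The constant in parentheses is $0.02507\ldots>1/40$. ∎

## 8 Numerical Results

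Table 1 evaluates Theorems 1 and 2 and Lemma 2 for three of the system sizes studied in [1]. The endpoints are rounded outward.

**Table 1.** Proved intervals for $\kappa_k(s)$.

| $s$ | $k=2$ | $k=3$ | $k=4$ |
|---|---|---|---|
| 20 | [1.1580, 1.1667] | [2.0500, 2.0834] | [3.0500, 3.0667] |
| 256 | [1.0867, 1.0910] | [2.0039, 2.0114] | [3.0039, 3.0057] |
| 2048 | [1.0631, 1.0667] | [2.0004, 2.0017] | [3.0004, 3.0010] |

For $s=2048$, doubling the servers always gains at least $6.3\%$, and may gain less than $6.7\%$. Lemma 2 alone guarantees less than $0.05\%$.

The list for $s=20$ and $k=2$ can be checked by hand. The narrow jobs have sizes $8,5,3,2,1,1$ and service times $1,2,\dots,6$. The wide jobs have sizes $8,13,16,18,19,20$ and service time $1$, and a very short job of size $20$ closes the list.

Ignoring the service time of that last job, the list keeps $20$ servers fully busy for $7$ time units. On $40$ servers it still takes $6$ time units, because starting the HOL job would always require $41$.

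## 9 Generalization to Other Numbers of Servers

With at most $2s-1$ servers, no gain can be guaranteed, as jobs of size $s$ show. The arguments above also describe how the guarantee grows just beyond $2s$.

**Proposition 1.** *Let $1\le q\le s$ be an integer, and let $J$ be the largest integer with $F_{J+2}\le1+s/q$. Over job sequences with sizes at most $s$,*
$$1+\frac1{\log_\varphi(1+s/q)}\le\inf\frac{\lambda_c(2s+q-1)}{\lambda_c(s)}\le1+\frac1J.$$

*Proof.* With $2s+q-1$ servers in the large system, the proof of Lemma 3 gives $\alpha(O)\ge\alpha(P)+q$. Replace the additive constant $1$ by $q$ in the denominator of (4), in $Q_x$, and in the denominator of $z(u)$. The sum in (5) becomes $\ln(Q_x(t)/q)\le\ln(1+s/q)$, and Lemma 4 is unchanged. This gives the lower bound.

For the upper bound, use the list of Theorem 2 with $k=2$, replacing every $R_j$ by $qR_j$. Starting the blocked job would then require $2s+q$ servers, so all start times stay the same. ∎

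## 10 Conclusion

The capacity of the FCFS MJQM is not superadditive in the number of servers, even for two classes of independent jobs. Over stationary ergodic sequences with sizes at most $s$, merging can cost almost one entire data center when $s$ is large. For two data centers, the worst-case relative gain over a single one is $1/(\log_\varphi s+O(1))$.

Two questions remain open. For $k\ge3$, we have only placed $\kappa_k(s)-(k-1)$ between $1/s$ and a multiple of $s^{-\theta_k}$, where $\theta_3\approx0.79$ and $\theta_4\approx0.93$. For i.i.d. jobs, we do not know whether doubling the servers guarantees a relative gain bounded away from zero uniformly in $s$.
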